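\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{\textbf{On the optimal rate of normal approximation for studentized U-statistics of associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the stationary associated sequences in $[0,1]$ with a given bound on the marginal density and with $\sum_{j\ge1}\Cov(X_0,X_j)^\gamma\le L$. For a non-degenerate U-statistic of degree 2 with a left-continuous kernel of bounded Hardy-Krause variation, we show that every studentization has worst-case Wasserstein and Kolmogorov distance from the normal law of order at least $(\log n/n)^{(1-\gamma)/2}$, $0<\gamma\le1$. We attain this order in Wasserstein distance for all such kernels when $\gamma<1/6$, which is the range of the central limit theorem of Garg and Dewan, and for all $\gamma<1$ when the kernel is also Lipschitz. For $\gamma<1/6$ the Wasserstein error is only $O(n^{-1/2})$ if the finite-sample variance of the linear part is known.
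\end{abstract}

\noindent\textbf{Keywords}: {\it Associated random variables; Gini's mean difference; Hardy-Krause variation; Minimax lower bound; Studentization; U-statistics.}

\section{Introduction}

This paper asks how accurate the normal approximation for U-statistics of associated random variables can be made when the variance has to be estimated. We begin with the notions involved.

\begin{definition}(Esary et al.\ (1967))
A family of random variables is associated if $\Cov(f(X),g(X))\ge0$ for every finite subfamily $X$ and all bounded, coordinate-wise nondecreasing $f$ and $g$.
\end{definition}

In particular, nondecreasing functions of independent variables are associated. Let $\{X_i,i\in\mathbb Z\}$ be stationary and associated, with values in $[0,1]$ and marginal distribution function $F$. For a symmetric kernel $\rho$, put
\[
U_n=\binom n2^{-1}\sum_{1\le i<j\le n}\rho(X_i,X_j),\qquad \rho_1(x)=\int\rho(x,y)\,dF(y),\qquad\theta=\int\rho_1\,dF.
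\]
The Hoeffding decomposition is $U_n=\theta+2H_n^{(1)}+H_n^{(2)}$, where $H_n^{(1)}=n^{-1}\sum_{i=1}^n(\rho_1(X_i)-\theta)$. We write
\[
\xi_n=\tfrac12\sqrt n\,(U_n-\theta),\qquad\sigma_n^2=n\Var(H_n^{(1)}),\qquad r_j=\Cov(X_0,X_j).
\]
The kernel has bounded Hardy-Krause variation if $\rho(\cdot,1)$ has bounded variation and the sums of the absolute rectangular increments of $\rho$ over grids in $[0,1]^2$ are bounded. \emph{Throughout, $\rho$ is symmetric, left-continuous in each variable, of bounded Hardy-Krause variation, and not almost everywhere constant.}

For such kernels, Garg and Dewan (2015) proved that $\xi_n/\sigma_U$ is asymptotically standard normal, where $\sigma_U=\lim\sigma_n>0$. Their main assumptions are a bounded density and $\sum_jr_j^\gamma<\infty$ for some $\gamma<1/6$. They applied the result to Gini's mean difference, estimating $\sigma_U$ from blocks of consecutive observations. We fix the constants in these assumptions.

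\begin{definition}
For $0<\gamma\le1$, $L>0$ and $M>1$, let $\cP$ be the class of laws of stationary associated sequences in $[0,1]$ with marginal density at most $M$ and
\begin{equation}\label{class}
\sum_{j\ge1}r_j^\gamma\le L.
\end{equation}
For a fixed, sufficiently small $\sigma_0>0$ (see section 3.2), let $\cP_n$ be the set of laws in $\cP$ with $\sigma_n\ge\sigma_0$. A studentizer is any positive measurable function $\hat\sigma$ of $X_1,\dots,X_n$.
\end{definition}

With $N$ standard normal, we measure the error of the approximation by
\[
d_W(Y)=\sup_{\mathrm{Lip}(\psi)\le1}|E\psi(Y)-E\psi(N)|,\qquad d_C(Y)=\sup_{z>0}|P(|Y|\le z)-P(|N|\le z)|.
\]
The first is the Wasserstein distance. The second is the largest coverage error of symmetric confidence intervals, and is at most twice the Kolmogorov distance. Put
\[
\tau=\sqrt{(\log n)/n},\qquad\Delta_n=\tau^{1-\gamma},
\]
and consider the two cases
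\[
\textbf{(A)}\quad\gamma<1/6,\qquad\qquad\textbf{(B)}\quad\gamma<1\text{ and $\rho$ is Lipschitz.}
\]
Our main result is that, in both cases,
\begin{equation}\label{main}
\inf_{\hat\sigma}\ \sup_{\cP_n}\ d_W(\xi_n/\hat\sigma)\ \asymp\ \Big(\frac{\log n}{n}\Big)^{(1-\gamma)/2}.
\end{equation}
The lower bound holds for every $\gamma\le1$, and also for $d_C$. In case (A) we have $\sup_{\cP_n}d_W(\xi_n/\sigma_n)=O(n^{-1/2})$, so studentization costs a power of $n$, however small $\gamma$ is. The reason is that \eqref{class} limits the number of large covariances but not the lags at which they occur. For the same reason the block estimator is not uniformly valid at all.

For independent observations, studentization preserves the rate $n^{-1/2}$ (Callaert and Veraverbeke (1981)). The closest work under dependence concerns functions of independent innovations, with dependence coefficients weighted by the lag. There Jirak (2025) obtained the rate $n^{-1/2}$ for studentized sums, although the variance cannot be estimated that well. Thus a lower bound for variance estimation does not by itself imply one for studentization. Cai, Lu and Zhang (2026) showed that no denominator guarantees $n^{-1/2}$ for weights $j^a$ with $a<1$. Jirak and Wu (2026) found the minimax Kolmogorov rate $n^{-a/(1+a)}$ for sums when $1/2\le a<1$, under a moment condition, and gave upper bounds for U-statistics with Lipschitz kernels. Their upper bounds use lag windows, and their assumptions do not follow from \eqref{class}.

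The expression $\Delta_n$ is familiar from the estimation of sparse covariance matrices from independent vectors (Bickel and Levina (2008), Cai and Zhou (2012); see Fan et al.\ (2015) for functionals). The idea of retaining only the large sample autocovariances appears in Paparoditis and Politis (2012) and Xiao and Wu (2012), who rely on bounds for the largest error in the correlogram. We bound the sum of the largest errors directly from association. For discontinuous kernels we select the lags separately at each spatial scale.

Section 2 collects the tools. In section 3 we treat known variance, and then prove the two halves of \eqref{main}. Section 4 deals with Gini's mean difference and the block estimator.

\section{Preliminaries}

After an affine change we may assume $0\le\rho\le1$. We take $n\ge3$ and put $J=\{j\in\mathbb Z:|j|<n\}$. Positive constants $c,C$ may depend on $\rho,\gamma,L,M,\sigma_0$, but not on $n$, on the law or on the studentizer.

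\begin{lemma}(Aistleitner and Dick (2015), Theorem 3, after reflection)
There is a finite signed measure $\mu$ on $[0,1]^2$, which may be taken symmetric, such that
\begin{equation}\label{rep}
\rho(x,y)=\int 1\{x\le u\}1\{y\le v\}\,\mu(du,dv).
\end{equation}
\end{lemma}

We write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are coordinate-wise nondecreasing. For a function $a$ of bounded variation on $[0,1]$, $\tilde a(x)$ will be its variation on $[0,x]$. Then $a\ll\tilde a$, and the two functions have the same Lipschitz constant.

\begin{lemma}\label{newman}(Newman (1984))
If $X$ is an associated vector and $f\ll\tilde f$, $g\ll\tilde g$ are bounded, then $|\Cov(f(X),g(X))|\le\Cov(\tilde f(X),\tilde g(X))$.
\end{lemma}

\begin{lemma}\label{dem}(Demichev (2014))
Let $X,Y$ be associated and square integrable, with densities bounded by $M$. For $0<\delta<1/2$,
\[
\sup_{u,v}\Cov(1\{X\le u\},1\{Y\le v\})\le C(\delta,M)\Cov(X,Y)^\delta.
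\]
\end{lemma}

Continuity of the densities is immaterial here, since small independent normal variables can be added to $X$ and $Y$. Let $h_j$ denote the above supremum for $(X_0,X_j)$. If $a,b$ are nondecreasing, then $\Cov(a(X_0),b(X_j))\le h_j(a(1)-a(0))(b(1)-b(0))$. Taking $\delta=3\gamma$ gives
\begin{equation}\label{third}
\sum_jh_j^{1/3}\le C\quad\text{on $\cP$ in case (A).}
\end{equation}

\begin{lemma}\label{stein}(Chen et al.\ (2011), Lemma 2.4)
If $\mathrm{Lip}(\psi)\le1$, the equation $f'(x)-xf(x)=\psi(x)-E\psi(N)$ has a solution with $\|f'\|_\infty\le1$ and $\mathrm{Lip}(f')\le2$.
\end{lemma}

If $x_j\ge0$ and $\sum x_j^q\le\Lambda$ with $0<q\le1$, then the decreasing rearrangement satisfies $x_{(m)}^q\le\Lambda/m$, and for $w>0$ and $s\ge1$,
\begin{equation}\label{lq}
\#\{j:x_j>w\}\le\Lambda w^{-q},\qquad\sum_j\min(x_j,w)\le\Lambda w^{1-q},\qquad\sum_{m>s}x_{(m)}\le\Lambda^{1/q}s^{1-1/q}.
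\end{equation}

Finally, let $F_n$ be the empirical distribution function, $G_n=F_n-F$ and $v_n=\sup_uEG_n(u)^2$.

\begin{lemma}\label{rem}
We have
\begin{equation}\label{H2}
|H_n^{(2)}|\le\frac1n+R_n,\qquad\text{where }R_n=\int|G_n(u)G_n(v)|\,|\mu|(du,dv)\text{ and }ER_n\le Cv_n.
\end{equation}
On $\cP$, $v_n\le C/n$ if $\gamma<1/2$, and $v_n\le Cn^{-1+\gamma/2}$ if $\gamma<1$.
\end{lemma}

\begin{proof}
By \eqref{rep}, $U_n$ is within $1/n$ of
\[
\int F_n(u)F_n(v)\,d\mu=\theta+2H_n^{(1)}+\int G_n(u)G_n(v)\,d\mu.
\]
Also $nv_n\le\sum_{j\in J}h_j$. For the first bound on $v_n$, use Lemma \ref{dem} with $\delta=\gamma$. For the second, use $\delta=\gamma-\gamma^2/2<1/2$ and H\"older's inequality.
\end{proof}

\section{Normal approximation for U-statistics based on kernels of bounded Hardy-Krause variation}

The principal results are Theorem \ref{lower}, the lower bound, and Theorem \ref{upper}, which shows that it is attained. Both use a bound for known variance that does not depend on the order of the lags.

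\subsection{Known variance}

The next lemma follows the usual pattern of Stein's method with growing neighborhoods, which here are defined by covariance instead of distance. For Stein's method under association, see Goldstein and Wiroonsri (2018).

\begin{lemma}\label{clt}
Let $\kappa_{(1)}\ge\kappa_{(2)}\ge\cdots$ be the numbers $\kappa_j=\Cov(\tilde\rho_1(X_0),\tilde\rho_1(X_j))$, $j\in J$, in decreasing order. If $\sigma_n\ge\sigma_0$, then
\[
d_W(\xi_n/\sigma_n)\le C\Big\{\sum_m\kappa_{(m)}\min(1,m/\sqrt n)+n^{-1/2}+\sqrt n\,v_n\Big\}.
\]
\end{lemma}

\begin{proof}
Let $Y_i=\rho_1(X_i)-\theta$ for $1\le i\le n$, let $Y_i=0$ otherwise, and put $W=n^{-1/2}\sum Y_i$. By Lemmas \ref{stein} and \ref{rem}, it is enough to bound $|E[Wf(W)]-\sigma_n^2Ef'(W)|$ by a multiple of the sum over $m$, when $\|f'\|_\infty\le1$ and $\mathrm{Lip}(f')\le1$.

Enumerate $J$ as $j_1,j_2,\dots$ with $\kappa_{j_m}=\kappa_{(m)}$. Put $u_m=\sum_{l>m}\kappa_{(l)}$, $I_m(i)=\{i+j_1,\dots,i+j_m\}$ and $D=\lceil\sqrt n\rceil$. Fix $i$, and let $W_m$ be $W$ without the terms indexed by $I_m(i)$, so that $W_0=W$. Then
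\[
\sqrt n\,E[Y_if(W)]=\sqrt n\,E[Y_if(W_D)]+\sum_{m\le D}\sqrt n\,E[Y_i\{f(W_{m-1})-f(W_m)\}].
\]
The first term is at most $u_D$ in absolute value, by Lemma \ref{newman}.

For the $m$th summand put $k=i+j_m$; the summand vanishes unless $1\le k\le n$. Let $W'$ be $W$ without the terms indexed by $I_m(i)\cup I_m(k)$, and write
\[
\sqrt n\{f(W_{m-1})-f(W_m)\}=Y_kf'(W')+R.
\]
The remainder $R$ depends only on $Y_k$ and on $Y_l$, $l\notin I_m(i)$. Its Lipschitz constant is at most $(m+1)/\sqrt n$ in $Y_k$ and at most $2/\sqrt n$ in each such $Y_l$. Lemma \ref{newman} gives
\begin{gather*}
|EY_iR|\le\frac{(m+1)\kappa_{(m)}+2u_m}{\sqrt n},\qquad|\Cov(Y_iY_k,f'(W'))|\le\frac{2u_m}{\sqrt n},\\
|EY_iY_k|\,|Ef'(W')-Ef'(W)|\le\frac{2m\kappa_{(m)}}{\sqrt n}.
\end{gather*}
Now $\sigma_n^2=n^{-1}\sum_i\sum_mEY_iY_{i+j_m}$, and the terms with $m>D$ contribute at most $u_D$. Averaging over $i$ yields the bound $2u_D+4n^{-1/2}\sum_{m\le D}(m\kappa_{(m)}+u_m)$. This has the required order, since $\sum_{m\le D}u_m\le\sum_l\kappa_{(l)}\min(l,D)$.
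\end{proof}

\begin{theorem}\label{known}
In case (A), and in case (B) with $\gamma<1/2$, we have $\sup_{\cP_n}d_W(\xi_n/\sigma_n)\le Cn^{-1/2}$. In all of case (B), this supremum is at most $Cn^{-(1-\gamma)/2}$.
\end{theorem}

\begin{proof}
In case (A), $\kappa_j\le Ch_j$, and in case (B), $\kappa_j\le Cr_j$. So $\sum\kappa_j^q\le C$, with $q=1/3$ and $q=\gamma$ respectively. For $0\le t\le1$, the sum in Lemma \ref{clt} is at most
\[
n^{-t/2}\sum_mm^t\kappa_{(m)}\le Cn^{-t/2}\sum_j\kappa_j^{1-qt}.
\]
The last sum is bounded if $1-qt\ge q$. Take $t=1$ for the first assertion and $t=1-\gamma$ for the second, and apply Lemma \ref{rem}.
\end{proof}

\subsection{A lower bound for every studentizer}

Write $\sigma(f)^2$ for the variance of $\rho_1(X_1)$ when the marginal density is $f$. There is a density $f_0$ with $1/2\le f_0\le(1+M)/2$ and $\sigma_*:=\sigma(f_0)>0$. Otherwise, by linearity, $\int\rho(\cdot,y)f(y)\,dy$ would be a.e.\ constant for every bounded $f$, and by symmetry $\rho$ would be a.e.\ constant. Our only requirement on $\sigma_0$ is that $\sigma_0<\sigma_*$.

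Using two Lebesgue points at which $\rho_1$ takes different values, choose disjoint intervals of equal length, $I_1$ to the left of $I_2$, so that $\phi=(1_{I_2}-1_{I_1})/4$ satisfies $\int\rho_1\phi\ne0$ under $f_0$. Let $\mathcal F$ be the set of densities in a uniform neighborhood of $f_0$, so small that every $f\in\mathcal F$ satisfies
\[
1/4\le f\le M,\qquad\sigma(f)\ge\sigma_0,\qquad\Big|\int\rho_1\phi\Big|\ge c.
\]
For $f\in\mathcal F$, the quantile functions $Q_\pm$ of the densities $f\pm\phi$ satisfy $Q_-\le Q_+$.

Let $S$ be a set of $s$ positive integers, and let $\eps>0$ with $4s\eps\le1$. Take mutually independent standard normal variables $\zeta_{j,i}$ and uniform variables $V_i$, and define
\begin{equation}\label{model}
Z_i=\sqrt{1-2s\eps}\,\zeta_{0,i}+\sqrt\eps\sum_{j\in S}(\zeta_{j,i}+\zeta_{j,i+j}),\qquad
X_i=\begin{cases}Q_+(V_i),&Z_i>0,\\ Q_-(V_i),&Z_i\le0.\end{cases}
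\end{equation}
Call this law $P_{f,S}$, and let $P_f$ be the i.i.d.\ law with density $f$. The sequence \eqref{model} is stationary and has marginal density $f$. It is associated, being nondecreasing in independent variables.

For $j\ge1$ we have $\Cov(Z_0,Z_j)=\eps1_S(j)$. Hence, for bounded $g$,
\begin{equation}\label{cov}
\Cov(g(X_0),g(X_j))=\Big(\int g\phi\Big)^2\,\frac2\pi\arcsin(\eps)\,1_S(j).
\end{equation}
It follows that $P_{f,S}\in\cP_n$ if $s\eps^\gamma\le L$, and that
\begin{equation}\label{gap}
cs\eps\le\sigma_n^2-\sigma(f)^2\le C\qquad\text{under $P_{f,S}$, if $S\subset[1,n/2]$.}
\end{equation}

We first show that the lags in $S$ can be hidden. The second moment method is standard (cf.\ Cai and Zhou (2012)). To cover all $\gamma\le1$ from a single trajectory, we use sets with few additive relations.

\begin{lemma}\label{chi}
Suppose that $s\ge1$, $4s\eps\le1$ and $s^2e^{n\eps^2}\le n/2$. There is a mixture $\bar P$ of laws $P_{f,S}$, with $S\subset[1,n/2]$ and $|S|=s$, such that for the sample $X_1,\dots,X_n$,
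\[
\chi^2:=E_f\Big(\frac{d\bar P}{dP_f}-1\Big)^2\le\frac{Cs^2e^{n\eps^2}}n.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor n/(2s)\rfloor\ge s$. Take $s$ disjoint blocks of $m$ integers in $[1,n/2]$. Choose $j_a$ uniformly from the $a$th block, independently, and put $S=\{j_1,\dots,j_s\}$. Let $\mathcal E(S)$ count the choices of indices and signs for which
\[
\pm j_{a_1}\pm j_{a_2}\pm j_{a_3}\pm j_{a_4}=0.
\]
There are at most $3s^2$ quadruples in which every index is repeated. If some index occurs only once, the signs and the other three lags prescribe its lag, and hence the index itself. That lag is chosen with probability at most $1/m$. Thus $E\mathcal E(S)\le16(3s^2+4s^3/m)\le112s^2$. Define $\bar P$ by conditioning $S$ on $\mathcal E(S)\le224s^2$, an event of probability at least $1/2$.

The sample is obtained from $(Z_1,\dots,Z_n)$ by a randomization that does not depend on $S$, so it suffices to bound the divergence for this Gaussian vector. Its covariance matrix is $I+\eps A$, where $A_{ik}=1_S(|i-k|)$ and $\|\eps A\|\le1/2$. Let $A'$ belong to an independent copy $S'$. A Gaussian integral shows that the product of the two likelihood ratios with respect to $N(0,I)$ has mean $\det(I-\eps^2AA')^{-1/2}$.

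For $k\ge2$ we have $|\tr B^k|\le\|B\|^{k-2}\|B\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Expanding the logarithm gives
\[
-\tfrac12\log\det(I-\eps^2AA')\le\tfrac12\eps^2\tr(AA')+\eps^4\|AA'\|_F^2\le n\eps^2|S\cap S'|+224ns^2\eps^4.
\]
Here we used $\|AA'\|_F^2\le(\tr A^4\,\tr A'^4)^{1/2}$ and $\tr A^4\le n\mathcal E(S)$.

The right side is nonnegative, so removing the conditioning costs at most a factor 4 in the resulting bound on $\chi^2$. Without conditioning, $|S\cap S'|$ is binomial with parameters $s$ and $1/m$. Therefore
\[
\chi^2\le4\big\{\exp\big(se^{n\eps^2}/m+224ns^2\eps^4\big)-1\big\}.
\]
The exponent is at most $228s^2e^{n\eps^2}/n$, which is bounded, and the lemma follows.
\end{proof}

Now fix a studentizer $\hat\sigma$. Put $\psi_1(x)=e^{-x^2/2}$, $\psi_2(x)=x^2e^{-x^2}$ and
\[
\eta=\sup_{\cP_n}\ \max_{i=1,2}|E\psi_i(\xi_n/\hat\sigma)-E\psi_i(N)|.
\]
We have not assumed that $\hat\sigma$ estimates anything. The next lemma shows that it must do so if $\eta$ is small. The proof uses a flat prior on a least favorable family, as in Bayesian proofs of the H\'ajek-Le Cam convolution theorem.

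\begin{lemma}\label{calib}
For all large $n$ there is $f\in\mathcal F$ such that
\[
E_f\min\{1,(\sigma(f)/\hat\sigma-1)^2\}\le C(\eta+n^{-1/8}).
\]
\end{lemma}

\begin{proof}
Let $\theta_0$ and $g=(\rho_1-\theta_0)/\sigma_*$ be computed under $f_0$, and let $f_u$ be the density proportional to $f_0e^{ug}$. The value of $\theta$ under $f_u$ is smooth in $u$, with derivative $2\sigma_*$ at $0$. Put $a=n^{1/8}$. For large $n$ and $|t|\le a$, the inverse function theorem gives $u(t)=t/\sqrt n+O(t^2/n)$ for which this value is exactly $\theta_0+2\sigma_*t/\sqrt n$. Moreover $f_{u(t)}\in\mathcal F$. Write $E_t$ for expectation under the corresponding i.i.d.\ law, which lies in $\cP_n$.

Define the statistics
\[
W=n^{-1/2}\sum_{i=1}^ng(X_i),\qquad W'=\frac{\sqrt n(U_n-\theta_0)}{2\sigma_*},\qquad\lambda=\frac{\sigma_*}{\hat\sigma}.
\]
At the parameter $t$ we have $\xi_n/\hat\sigma=\lambda(W'-t)$ and $E_t(W-t)^2\le C$. The first inequality in \eqref{H2} is algebraic, so it holds with the distribution function $F_0$ of $f_0$ in place of $F$. Since $E_t(F_n(x)-F_0(x))^2\le Ca^2/n$, it gives $E_t|W'-W|\le Ca^2/\sqrt n\le C/a$. On $\{|W|\le a\}$, the log-likelihood ratio with respect to $f_0$ is
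\[
\sqrt n\,u(t)W-n\log\int f_0e^{u(t)g}=tW-t^2/2+O(1/a),
\]
uniformly in $|t|\le a$, because $a^3/\sqrt n=1/a$.

Give $t$ the uniform prior on $[-a,a]$. By the last display, the total variation distance between the posterior and $N(W',1)$ is at most
\[
C/a+P(|N|>a-|W|\mid W)+|W-W'|,
\]
where $N$ is independent of everything else. (For $|W|>a$ this is trivial.) Given $t$, the mean of the middle term is at most $\min\{1,C(a-|t|)^{-2}\}$, by Chebyshev's inequality. Its prior average is therefore at most $C/a$.

Put $\Gamma(x)=E\psi_2(xN)=x^2(1+2x^2)^{-3/2}$. Conditioning on the sample, we conclude that
\[
\frac1{2a}\int_{-a}^aE_t\{\Gamma(1)-\Gamma(\lambda)\}\,dt\le\eta+C/a.
\]
The function $\Gamma$ increases on $[0,1]$, decreases on $[1,\infty)$, and has $\Gamma''(1)<0$. So $\Gamma(1)-\Gamma(\lambda)\ge c\min\{1,(\lambda-1)^2\}$, and $E_t\min\{1,(\lambda-1)^2\}\le C(\eta+1/a)$ for some $t$. Take $f=f_{u(t)}$, and note that $|\sigma(f)-\sigma_*|\le Cn^{-3/8}$.
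\end{proof}

\begin{theorem}\label{lower}
Let $0<\gamma\le1$ and $\sigma_0<\sigma_*$. There is $c>0$ such that, for all large $n$, every studentizer $\hat\sigma$ and every statistic $\hat V$ satisfy
\[
\sup_{\cP_n}d_W(\xi_n/\hat\sigma)\ge c\Delta_n,\qquad\sup_{\cP_n}d_C(\xi_n/\hat\sigma)\ge c\Delta_n,\qquad\sup_{\cP_n}E|\hat V-\sigma_n^2|\ge c\Delta_n.
\]
\end{theorem}

\begin{proof}
The functions $\psi_i$ are even, Lipschitz and of bounded variation. For the first two assertions it is therefore enough to prove $\eta\ge c\Delta_n$.

Take $f$ from Lemma \ref{calib}, and $\bar P$ from Lemma \ref{chi} with $s\eps^\gamma\le L$. All the laws involved have the same $\theta$. The statistic
\[
D=\psi_1(\xi_n/\hat\sigma)-\psi_1(\xi_n/\sigma(f))
\]
satisfies $|D|\le C\min\{1,|\sigma(f)/\hat\sigma-1|\}$, since $\psi_1(x)$ and $x\psi_1'(x)$ are bounded. By the Cauchy-Schwarz inequality,
\begin{equation}\label{l1}
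|\bar ED-E_fD|\le C\chi\,(\eta+n^{-1/8})^{1/2}.
\end{equation}

Under $P_{f,S}$, \eqref{cov} gives $v_n\le2/n$, $\kappa_0\le C$, and $\kappa_j\le C\eps1_S(|j|)$ for $j\ne0$. By Lemma \ref{clt},
\begin{equation}\label{l2}
E_{f,S}\,\psi_1(\xi_n/\sigma(f))=\big(1+\sigma_n^2/\sigma(f)^2\big)^{-1/2}+O\big((1+s^2\eps)/\sqrt n\big).
\end{equation}
The same holds under $P_f$, where $\sigma_n=\sigma(f)$. On the other hand, the means of $\psi_1(\xi_n/\hat\sigma)$ under $\bar P$ and $P_f$ differ by at most $2\eta$. Combining this with \eqref{gap}, \eqref{l1} and \eqref{l2}, we get
\begin{equation}\label{l3}
cs\eps\le2\eta+C\chi\,(\eta+n^{-1/8})^{1/2}+C(1+s^2\eps)/\sqrt n.
\end{equation}

If $\gamma<1$, choose $n\eps^2=\frac{1-\gamma}{20}\log n$ and $s=\lfloor L\eps^{-\gamma}\rfloor$. For large $n$ the conditions of Lemma \ref{chi} hold, and
\[
s\eps\asymp\Delta_n,\qquad\chi\le C\Delta_nn^{(1-\gamma)/40}\to0.
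\]
We may suppose $\eta\le\Delta_n$, in which case $(\eta+n^{-1/8})^{1/2}\le Cn^{-(1-\gamma)/16}$. The last two terms of \eqref{l3} are then $o(\Delta_n)$, so $\eta\ge c\Delta_n$.

If $\gamma=1$, choose $\eps=n^{-1/2}$ and $s=\lfloor c_0\sqrt n\rfloor$, with $c_0\le\min(L,1/4)$. Then $\chi\le Cc_0$, and \eqref{l3} becomes
\[
cc_0\le2\eta+Cc_0\sqrt\eta+Cc_0^2+o(1),
\]
with $c,C$ independent of $c_0$. For small $c_0$, this bounds $\eta$ away from zero.

In both cases we may assume $\chi\le1$, so the total variation distance between $\bar P$ and $P_f$ is at most $1/2$. Le Cam's two-point argument and \eqref{gap} give the third assertion.
\end{proof}

\subsection{A studentizer that attains the bound}

For $x\in\mathbb R^J$ and an integer $s\ge1$, put $\|x\|_{(s)}=\max_{|S|\le s}\sum_{j\in S}|x_j|$. Let $\Sigma_s(x)$ be the sum of the $s$ entries of largest modulus, with ties broken by a fixed rule (all entries if $s>|J|$). If $\hat S$ indexes these entries and $|S|\le s$, then $\sum_{\hat S}|y_j|\ge\sum_S|y_j|-2\|x-y\|_{(s)}$ for every $y$. Hence
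\begin{equation}\label{det}
\Big|\Sigma_s(x)-\sum_{j\in J}y_j\Big|\le3\|x-y\|_{(s)}+\sum_{j\in J\setminus S}|y_j|.
\end{equation}

Let $a,b:[0,1]\to[0,1]$ have bounded variation, with sample means $\bar a,\bar b$. For $j\in J$ define
\begin{align*}
\hat c_j(a,b)&=\frac1n\sum_{i:\,1\le i,\,i+j\le n}(a(X_i)-\bar a)(b(X_{i+j})-\bar b),\\
c_j(a,b)&=(1-|j|/n)\Cov(a(X_0),b(X_j)).
\end{align*}
The form $T(a,b)=\sum_jc_j(a,b)$ is bilinear, and $\sigma_n^2=T(\rho_1,\rho_1)$. Put
\[
e_j=\Cov(\tilde a(X_0),\tilde b(X_j)),\qquad\omega_j=\Cov\big((\tilde a+\tilde b)(X_0),(\tilde a+\tilde b)(X_j)\big).
\]
By Lemma \ref{newman}, $|c_j|\le e_j$. The next lemma is the main step. It combines the standard entropic smoothing of a maximum with Lemma \ref{newman}, and needs no union bound over the lags.

\begin{lemma}\label{key}
Suppose that $\sum_{j\in J}\omega_j^q\le\Lambda$, where $0<q\le1\le\Lambda$, and that
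\[
\max\{Ea(X_0)\,Eb(X_0),\ \tau^{2/(1+q)}\}\le w\le1.
\]
Let $S\subset J$ with $|S|\le s$, and put (with $0^0=1$)
\[
\mathcal B=s\tau w^{(1-q)/2}+\sum_{j\in J\setminus S}e_j+n^{-1/2}\sum_{j\in S}e_j^{(1-q)/2}.
\]
Then $\mathcal R=\|\hat c(a,b)-c(a,b)\|_{(s)}$ satisfies $E\mathcal R\le C\mathcal B$ and $\Var\mathcal R\le Cs^2/n$, where $C$ depends only on $q$ and $\Lambda$.
\end{lemma}

\begin{proof}
Changing one observation changes each $\hat c_j$ by at most $2/n$ times the sum of the absolute changes in $a$ and $b$. So $\mathcal R\ll(2s/n)\sum_k(\tilde a+\tilde b)(X_k)$, and Lemma \ref{newman} gives the variance bound.

Let $\alpha=Ea(X_0)$ and $\alpha'=Eb(X_0)$. Put $A_i=a(X_i)-\alpha$ and $B_i=b(X_i)-\alpha'$ for $1\le i\le n$, and $A_i=B_i=0$ otherwise. Let $C_j=n^{-1}\sum_iA_iB_{i+j}$, which has mean $c_j$, and let $Z=(C_j)_{j\in J\setminus S}$. Then
\begin{equation}\label{split}
\mathcal R\le s\max_j|\hat c_j-C_j|+\sum_{j\in S}|C_j-c_j|+\|Z\|_{(s)}+\sum_{j\notin S}e_j.
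\end{equation}
We bound the means of the first three terms. Since $A_i\ge-\alpha$ and $B_k\ge-\alpha'$,
\begin{equation}\label{abs}
|A_iB_k|\le A_iB_k+2\alpha|B_k|+2\alpha'|A_i|,\qquad E(2\alpha|B_k|+2\alpha'|A_i|)\le8w.
\end{equation}

\emph{The centering.} With bars denoting sample means, $|\hat c_j-C_j|\le|\bar A|\,\overline{|B|}+2|\bar B|\,\overline{|A|}$. By \eqref{lq},
\[
E\bar A^2\le\frac1n\sum_j\min(\alpha,\omega_j)\le\frac{\Lambda\alpha^{1-q}}n,\qquad E\,\overline{|A|}^{\,2}\le\alpha\le\alpha^{1-q},
\]
and likewise for $B$. So the first term of \eqref{split} has mean at most $Csn^{-1/2}w^{(1-q)/2}$.

\emph{The lags in $S$.} By \eqref{abs}, $E(A_iB_{i+j})^2\le e_j+8w$. Together with Lemma \ref{newman}, this gives
\[
|\Cov(A_iB_{i+j},A_kB_{k+j})|\le\min\{e_j+8w,\ 2\omega_{k-i}+\omega_{k-i+j}+\omega_{k-i-j}\}.
\]
Thus $\Var C_j\le4\Lambda(e_j+8w)^{1-q}/n$ by \eqref{lq}, and the second term has mean at most $C\mathcal B$.

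\emph{The remaining lags.} Put $\beta=n\tau w^{-(1-q)/2}/(32\Lambda)$ and $D=\Lambda w^{-q}$. The lower bound on $w$ gives $\beta D/n\le1/32$. For $x\in\mathbb R^{J\setminus S}$ define
\[
p_j(x)=\min\{1,e^{\beta x_j-\lambda(x)}\},
\]
where $\lambda(x)$ is the least nonnegative number for which $\sum_jp_j(x)\le s$. From this definition, $|\lambda(x)-\lambda(y)|\le\beta\|x-y\|_\infty$. Therefore
\begin{equation}\label{stab}
|\log p_j(x)-\log p_j(y)|\le2\beta\|x-y\|_\infty,\qquad\sum_j|p_j(x)-p_j(y)|\le4s\beta\|x-y\|_\infty.
\end{equation}
The number $p_j(x)$ maximizes $t(\beta x_j-\lambda(x))+t\log(e/t)$ over $t\in[0,1]$. Compare it with $t=1_{S'}(j)$, where $|S'|\le s$, and sum over $j$. Either $\lambda(x)=0$ or $\sum p_j(x)=s$, and $t\log(e/t)\le t\log(2n)+1/(2n)$. We obtain
\begin{equation}\label{soft}
\max_{|S'|\le s}\sum_{j\in S'}x_j\le\sum_jx_jp_j(x)+\frac{3s\log n}\beta.
\end{equation}
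We apply \eqref{soft} to $Z$ and to $-Z$, and so must bound the absolute value of
\begin{equation}\label{lin}
E\sum_{j\notin S}C_jp_j(\pm Z)=\frac1n\sum_{i=1}^nE\Big[A_i\sum_{j\notin S}B_{i+j}\,p_j(\pm Z)\Big].
\end{equation}

Let $Z^{(i)}$ be $Z$ computed after setting $A_k=B_k=0$ for all $k$ with $\omega_{k-i}>w$. There are at most $D$ such $k$ in $[1,n]$, so $\|Z-Z^{(i)}\|_\infty\le2D/n$. By \eqref{stab},
\[
|p_j(\pm Z)-p_j(\pm Z^{(i)})|\le(8\beta D/n)\,p_j(\pm Z).
\]
In view of \eqref{abs}, replacing $Z$ by $Z^{(i)}$ in the $i$th term changes \eqref{lin} by at most
\[
\frac{8\beta D}n\,E\sum_{j\notin S}p_j(\pm Z)\,\frac1n\sum_i|A_iB_{i+j}|\le\frac{8\beta D}n\big(E\|Z\|_{(s)}+8sw\big).
\]
After the replacement, the second inequality in \eqref{stab} shows that
\[
\sum_{j\notin S}B_{i+j}\,p_j(\pm Z^{(i)})\ \ll\sum_{k:\,k-i\notin S}\tilde b(X_k)+\frac{4s\beta}n\sum_{k:\,\omega_{k-i}\le w}(\tilde a+\tilde b)(X_k),
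\]
with $k$ ranging over $[1,n]$. As $A_i$ is centered, Lemma \ref{newman} and \eqref{lq} bound the $i$th expectation by $\sum_{j\notin S}e_j+4s\beta Dw/n$. Altogether,
\[
E\|Z\|_{(s)}\le\frac{6s\log n}\beta+2\sum_{j\notin S}e_j+\frac{136\,s\beta Dw}n+\frac{16\beta D}nE\|Z\|_{(s)}.
\]
The last coefficient is at most $1/2$. Both $(\log n)/\beta$ and $\beta Dw/n$ are constant multiples of $\tau w^{(1-q)/2}$. Hence $E\|Z\|_{(s)}\le C\mathcal B$.
\end{proof}

We now define the variance estimator $\hat V_n$. It uses $\gamma$, but not $L$ or $M$. In case (B), put $\hat\rho_1(x)=n^{-1}\sum_i\rho(x,X_i)$ and
\begin{equation}\label{estB}
\hat V_n=\Sigma_s\big(\hat c(\hat\rho_1,\hat\rho_1)\big),\qquad s=\lceil\tau^{-\gamma}\rceil.
\end{equation}

In case (A), $\rho_1$ may have jumps, and we decompose the indicators in \eqref{rep} by scale. Define $K$ by $2^{-K}\le\tau^{3/2}<2^{1-K}$. For $u\in[0,1]$ put
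\[
g^u_{-1}=0,\qquad g_k^u(x)=\min\{1,2^k(u-x)_+\}\quad(0\le k<K),\qquad g_K^u(x)=1\{x\le u\},
\]
and $d_k^u=g_k^u-g_{k-1}^u$. Each $d_k^u$ takes values in $[0,1]$, has variation at most 2, and vanishes outside $[u-2^{1-k},u]$. For $k<K$ it has Lipschitz constant at most $2^k$. Let
\[
s_{kl}=\begin{cases}\lceil(2^{4(k+l)/3}/\tau)^\gamma\rceil,&k+l<K,\\ \lceil\tau^{-1/2}\rceil,&k+l\ge K,\end{cases}
\qquad\hat T(u,u')=\sum_{k,l=0}^K\Sigma_{s_{kl}}\big(\hat c(d_k^u,d_l^{u'})\big),
\]
and
\begin{equation}\label{estA}
\hat V_n=\iint\hat T(u,u')F_n(v)F_n(v')\,\mu(du,dv)\,\mu(du',dv').
\end{equation}

\begin{lemma}\label{var}
In each of the cases (A) and (B) there is $p>1$ such that $\sup_{\cP}\|\hat V_n-\sigma_n^2\|_{L^p}\le C\Delta_n$.
\end{lemma}

\begin{proof}
In every use of Lemma \ref{key}, $S$ indexes the $s$ largest $e_j$.

\emph{Case (B).} Take $p=2-\gamma$. Apply Lemma \ref{key} with $a=b=\rho_1$ and $q=w=1$. Since $e_j,\omega_j\le Cr_j$, \eqref{lq} gives $\mathcal B\le C(s\tau+s^{1-1/\gamma})\le C\Delta_n$. Thus $\|\mathcal R\|_{L^2}\le C\Delta_n$.

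Put $e=|\hat\rho_1-\rho_1|$. Replacing $\rho_1$ by $\hat\rho_1$ changes each $\hat c_j$ by at most $4\int e\,dF_n$. Lemma \ref{newman}, applied to $\rho(x,\cdot)$, gives $\|\int e\,dF\|_{L^2}\le Cn^{-1/2}$. By \eqref{rep},
\begin{equation}\label{plug}
\hat\rho_1(x)-\rho_1(x)=\int1\{x\le u\}G_n(v)\,\mu(du,dv).
\end{equation}
The function $e$ is Lipschitz, and integration by parts yields $|\int e\,dG_n|=|\int G_n\,de|\le R_n$. Since $R_n$ is bounded, Lemma \ref{rem} gives $\|R_n\|_{L^p}\le Cv_n^{1/p}\le Cn^{-1/2}$. So the replacement costs at most $Csn^{-1/2}\le C\Delta_n$ in $L^p$, and \eqref{det} completes this case.

\emph{Case (A).} Take $p=2/(2-\gamma)$, so that $\|\cdot\|_{L^p}\le\|\cdot\|_{L^1}^{1-\gamma}\|\cdot\|_{L^2}^\gamma$. Apply Lemma \ref{key} with
\[
a=d_k^u,\quad b=d_l^{u'},\quad s=s_{kl},\quad q=\tfrac13,\quad w=\min\{1,\max(4M^22^{-k-l},\tau^{3/2})\}.
\]
We have $e_j\le4h_j$ and $\omega_j\le16h_j$. By \eqref{third}, we may take $\Lambda\le C$, and the last term of $\mathcal B$ is at most $C\tau$. Note that $s\le2\tau^{-1/2}$ for all $k,l$, because $3\gamma<1/2$.

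If $k+l<K$, then $w\le C2^{-k-l}$ and $e_j\le2^{k+l}r_j$. By \eqref{lq},
\[
\sum_{j\notin S}e_j\le C2^{k+l}s^{1-1/\gamma}\le Cs\tau2^{-(k+l)/3},
\]
so $\mathcal B\le C(s\tau2^{-(k+l)/3}+\tau)$ and $\|\mathcal R\|_{L^2}\le Cs\tau$. Interpolating,
\[
\|\mathcal R\|_{L^p}+\sum_{j\notin S}e_j\le C\big(s\tau2^{-(1-\gamma)(k+l)/3}+\tau s^\gamma\big)\le C\big(\Delta_n2^{-(1-5\gamma)(k+l)/3}+\tau^{1-\gamma/2}\big).
\]

If $k+l\ge K$, then $w\le C\tau^{3/2}$, and \eqref{third} and \eqref{lq} give $\sum_{j\notin S}e_j\le Cs^{-2}\le C\tau$. So $\mathcal B\le C\tau$, and the left side of the last display is at most $C\tau s^\gamma\le C\tau^{1-\gamma/2}$.

Let $T(u,u')=T(g_K^u,g_K^{u'})$. Summing over $k,l$ and using \eqref{det}, we get, uniformly in $u,u'$,
\[
\|\hat T(u,u')-T(u,u')\|_{L^p}\le C\Delta_n+C(K+1)^2\tau^{1-\gamma/2}\le C\Delta_n.
\]
By \eqref{rep}, $\sigma_n^2$ is the integral \eqref{estA} with $T$ and $F$ in place of $\hat T$ and $F_n$. Also $0\le T(u,u')\le\sum h_j\le C$ and $v_n\le C/n$. Minkowski's inequality finishes the proof.
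\end{proof}

\begin{theorem}\label{upper}
In cases (A) and (B), the studentizer $\hat\sigma_n=\max(\hat V_n,\sigma_0^2)^{1/2}$ satisfies
\[
\sup_{\cP_n}d_W(\xi_n/\hat\sigma_n)\le C\Delta_n.
\]
If $\sigma_0<\sigma_*$, then \eqref{main} holds, and $\inf_{\hat V}\sup_{\cP_n}E|\hat V-\sigma_n^2|\asymp\Delta_n$ as well.
\end{theorem}

\begin{proof}
On an enlarged probability space, choose $N$ with $E|\xi_n/\sigma_n-N|=d_W(\xi_n/\sigma_n)$. Since $\sigma_0\le\sigma_n\le C$ and $\hat\sigma_n\ge\sigma_0$,
\[
|\xi_n/\hat\sigma_n-N|\le C|\xi_n/\sigma_n-N|+C|N|\,|\hat V_n-\sigma_n^2|.
\]
Take expectations, and use Theorem \ref{known}, Lemma \ref{var} and H\"older's inequality. The matching lower bounds are in Theorem \ref{lower}.
\end{proof}

\begin{remark}\label{jump}\normalfont
For discontinuous kernels, Lemma \ref{var} cannot hold for all $\gamma<1$. Let $\rho(x,y)=\frac12(1\{x\le\frac12\}+1\{y\le\frac12\})$. In \eqref{model}, take $f=1$ and
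\[
\phi=\min(1,M-1)\big(1_{(1/2,\,1/2+\delta]}-1_{(1/2-\delta,\,1/2]}\big),
\]
and let $Z_i$ be a stationary Ornstein-Uhlenbeck process at time $i/n$, with $\Cov(Z_0,Z_j)=e^{-|j|/n}$. The sequence is again associated, and $r_j\le\delta^4e^{-j/n}$ for $j\ge1$. So its law is in $\cP$ for $\delta=cn^{-1/(4\gamma)}$, and $\sigma_n^2\ge1/16+cn\delta^2$.

With probability bounded away from zero, $Z_1,\dots,Z_n$ are all positive. On this event the sample is i.i.d.\ with density $1+\phi$, a law in $\cP$ with $\sigma_n^2\le1/16$. Hence every estimator of $\sigma_n^2$ has worst-case risk at least $cn^{1-1/(2\gamma)}$ on $\cP$. This is of larger order than $\Delta_n$ when $\gamma>(3-\sqrt5)/2$.
\end{remark}

\section{Applications}

\subsection{\emph{Gini's mean difference}}

The kernel $\rho(x,y)=|x-y|$ is Lipschitz and of bounded Hardy-Krause variation. For the uniform density, $\rho_1(x)=x^2-x+1/2$ has variance $1/180$. Theorems \ref{lower} and \ref{upper} therefore give the following.

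\begin{theorem}
Let $U_n$ be Gini's mean difference and let $\sigma_0^2<1/180$. For every $0<\gamma<1$, \eqref{main} holds, and the rate is attained by the studentizer based on \eqref{estB}. For $\gamma=1$, no sequence of studentizers makes $\sup_{\cP_n}d_W(\xi_n/\hat\sigma)$ or $\sup_{\cP_n}d_C(\xi_n/\hat\sigma)$ tend to zero.
\end{theorem}

\subsection{The block estimator}

Garg and Dewan (2015) estimate $\sigma_U$ by $\sqrt{\pi/2}\,\hat B_n$, a plug-in version of the estimator of Peligrad and Suresh (1995). Here
\[
\hat B_n=\frac1{n-\ell+1}\sum_{j=0}^{n-\ell}\frac1{\sqrt\ell}\Big|\sum_{i=j+1}^{j+\ell}\Big(\hat\rho_1(X_i)-\int\hat\rho_1\,dF_n\Big)\Big|.
\]
Their consistency result concerns a fixed sequence. The resulting intervals are not valid uniformly.

\begin{theorem}
Let $0<\gamma\le1$, $\sigma_0<\sigma_*$, $\ell\to\infty$ and $\ell=o(n)$. For every $z>0$,
\[
\limsup_{n\to\infty}\ \inf_{\cP_n}P\big(|\xi_n|\le z\sqrt{\pi/2}\,\hat B_n\big)<P(|N|\le z).
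\]
\end{theorem}

\begin{proof}
Use $P_{f_0,S}$ with $S=\{\lfloor n/2\rfloor\}$ and $\eps=\min(1/4,L^{1/\gamma})$. By \eqref{cov}, $\sigma_n^2\to\sigma_*^2+c_1$ with $c_1>0$. By Lemma \ref{clt}, $\xi_n/\sigma_n$ is asymptotically standard normal.

Since $v_n\le2/n$, \eqref{plug} shows that $\|\hat\rho_1-\rho_1\|_\infty$ and $\int\hat\rho_1\,dF_n-\theta$ are $O_P(n^{-1/2})$. Replacing the summands in $\hat B_n$ by $\rho_1(X_i)-\theta$ thus changes it by $O_P(\sqrt{\ell/n})$. For large $n$, each block consists of i.i.d.\ variables and is independent of all but at most $6\ell$ blocks. The modified statistic therefore has mean tending to $\sigma_*\sqrt{2/\pi}$ and variance $O(\ell/n)$. So the coverage probability tends to $P(|N|\le z\sigma_*/\sqrt{\sigma_*^2+c_1})$.
\end{proof}

\section{Conclusions}

Under the covariance condition of Garg and Dewan (2015), with its constants fixed and the variance bounded below, the best uniform Wasserstein rate for a studentized U-statistic of degree 2 is $(\log n/n)^{(1-\gamma)/2}$. For Gini's mean difference this holds for all $\gamma<1$, and uniform validity is impossible at $\gamma=1$. The least favorable sequences depend on $n$, so the lower bounds concern the class and not an individual sequence.

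Two questions remain. We have proved the lower bound for the Kolmogorov distance, but not a matching upper bound. For discontinuous kernels we have not determined the optimal rates when $\gamma\ge1/6$; Remark \ref{jump} shows that the rate for variance estimation eventually changes.

\section*{References}
{\footnotesize
\begin{description}
\item Aistleitner, C., Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma-Hlawka inequality. \emph{Acta Arith.} 167, 143--171.
\item Bickel, P.J., Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.
\item Cai, T.T., Zhou, H.H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40, 2389--2420.
\item Cai, Z.-J., Lu, C., Zhang, Z.-S. (2026). Sharp Berry-Esseen bounds for weakly dependent sums under Bartlett studentization. arXiv:2612.05957.
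\item Callaert, H., Veraverbeke, N. (1981). The order of the normal approximation for a studentized U-statistic. \emph{Ann. Statist.} 9, 194--200.
\item Chen, L.H.Y., Goldstein, L., Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Demichev, V.P. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. \emph{Theory Probab. Appl.} 58, 675--683.
\item Esary, J.D., Proschan, F., Walkup, D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\item Fan, J., Rigollet, P., Wang, W. (2015). Estimation of functionals of sparse covariance matrices. \emph{Ann. Statist.} 43, 2706--2737.
\item Garg, M., Dewan, I. (2015). On asymptotic behavior of U-statistics for associated random variables. arXiv:1501.00868.
\item Goldstein, L., Wiroonsri, N. (2018). Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 385--421.
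\item Jirak, M. (2025). Weak dependence and optimal quantitative self-normalized central limit theorems. arXiv:2504.14403.
\item Jirak, M., Wu, W.B. (2026). Uniform and nonuniform Berry-Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.
\item Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In: \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5, 127--140.
\item Paparoditis, E., Politis, D.N. (2012). Nonlinear spectral density estimation: thresholding the correlogram. \emph{J. Time Series Anal.} 33, 386--397.
\item Peligrad, M., Suresh, R. (1995). Estimation of variance of partial sums of an associated sequence of random variables. \emph{Stochastic Process. Appl.} 56, 307--319.
\item Xiao, H., Wu, W.B. (2012). Covariance matrix estimation for stationary time series. \emph{Ann. Statist.} 40, 466--493.
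\end{description}}

\end{document}
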